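# On Distances, Margins, and the Reach of the Kernel Trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Vempala showed that if data has a large margin in a Hilbert space, then kernel values against random unlabeled examples can serve as features. We determine when this can be done in the unit ball of an arbitrary normed space, if the learner sees only pairwise distances, known to finite precision. Every normed space has a *critical margin*. Below it, no bounded number of labeled examples lets any algorithm do noticeably better than guessing. Above it, an explicit function of the distances to random unlabeled examples gives features in which the data is almost linearly separable, whether or not that function is positive semidefinite. For error $\varepsilon$ and fixed confidence, $O(1/\varepsilon)$ features suffice. The constant depends on the space and the margin, and our general bound on it is very large.

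For the standard spaces we obtain sharper results. The critical margin of $\ell_p$ is zero exactly when $1<p\le2$. That of the Schatten $p$-norm has order $\min(1,\sqrt{|p-2|})$. If the learner may also ask for exact norms of linear combinations of two examples, then for $1<p<\infty$ there is a kernel for $\ell_p$ with the optimal order of margin, unless $p\in\{4,6,8,\dots\}$. For those exponents such queries can reveal nothing, even at a constant margin.

## 1 Introduction

A large margin makes it possible to learn from a number of examples that does not depend on the dimension. A kernel makes it possible to learn without looking at coordinates. The first fact extends far beyond Euclidean geometry, to every Banach space of nontrivial type [12]. Our subject is how far the second extends.

Balcan, Blum and Vempala [4] gave the Euclidean case a very simple form. Suppose the target has margin $\gamma$ under a black-box kernel $K$. Draw about $1/(\varepsilon\gamma^2)$ unlabeled examples $x_i$ and use the numbers $K(x,x_i)$ as the features of $x$. With high probability, some linear separator in these features has error at most $\varepsilon$. Their proof uses orthogonal projection, but the statement needs only a margin and a black box that compares two examples. Both make sense in any normed space, with the box returning distances. We therefore ask two questions. In which spaces can large-margin separators be learned from distances at all? When they can, is anything more elaborate than this kind of feature generation ever needed?

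Our main result answers both for distances known to finite precision. There is one obvious obstacle. If large sets of nearly equidistant points can be split in half with margin $\gamma$, then distances need not say anything about labels. We prove that this is the only obstacle. In its absence, the features

$$\exp\big(e^{\lambda(2-\|x-x_i\|)}\big)$$

make data in the unit ball almost linearly separable, for every sufficiently large $\lambda$. The Perceptron run with the same function makes a bounded number of mistakes on every sequence. So, as far as dimension-free learning is concerned, the simplest mapping of [4] succeeds whenever any algorithm does. The proof uses only convexity and continuity, and it also covers convex classes in bounded nonpositively curved spaces. Its constants come from Ramsey's theorem. For $\ell_p$ and its vector-valued versions we give polynomial bounds.

The closest earlier work is the theory of similarity functions of Balcan and Blum [3]. It gives sufficient conditions, not requiring positive semidefiniteness, for such features to work. We show that in the present setting learnability itself forces a condition of this kind. Margin classifiers on metric spaces have been built by embedding the metric in a chosen Banach or Hilbert space [13, 17], and have been analyzed through the doubling dimension [10]. For us the embedding is hidden and its dimension is unbounded. Learning with margins in Banach spaces is studied in [2, 9, 11, 12, 25], without restricting the learner to distances. The communication needed to evaluate a linear functional in a normed space is studied in [1].

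**Outline of results:** Section 3 proves the general theorem. Section 4 constructs kernels for $L_p$ from pairwise information, for $1<p<\infty$ other than $4,6,8,\dots$. This gives mappings whose dimension is logarithmic in $1/\varepsilon$. When $p\le2$, distances alone are enough. Section 5 locates the critical margin for $\ell_p$, mixed norms and Schatten norms, and shows that the even exponents are true exceptions. Section 6 lists what remains open.

**A small example:** Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix, scaled to unit length in $\ell_3$. Put $\gamma=(1/5)^{1/3}>0.58$ and $a=(4/5)^{1/3}$. Represent the $i$th example by $(\gamma,ah_i,0)$ if it is positive and by $(-\gamma,0,ah_i)$ if it is negative. These are unit vectors, and the first coordinate separates them with margin $\gamma$. A learner that sees coordinates makes $O(1)$ mistakes [11]. Yet any two examples are at distance $(16/5)^{1/3}$, whatever their labels.

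## 2 Notation and Definitions

Let $Z$ be a set with a symmetric function $\rho:Z\times Z\to[0,2]$ satisfying $\rho(z,z)=0$. Any two points $z,z'$ are joined by a specified path $[z,z']_s$, $0\le s\le1$, running from $z$ to $z'$. A set is *convex* if it contains the paths between its points. We assume:

- **(P1)** The functions $s\mapsto\rho([z,z']_s,y)$, for $z,z',y\in Z$, have a common modulus of continuity.
- **(P2)** Every ball $\{z:\rho(z,y)\le t\}$ is convex.

The main example is the unit ball of a normed space with straight segments. Another is a CAT(0) space of diameter at most 2 with its geodesics.

A *promise* $\mathcal C$ is a family of pairs $(C_+,C_-)$ of convex subsets of $Z$. A *problem* consists of an instance space $X$, a distribution $D$ on it, a target $c:X\to\{-1,+1\}$ and a hidden map $\phi:X\to Z$. It *obeys* $\mathcal C$ if, for some pair in $\mathcal C$, all positive examples are mapped into $C_+$ and all negative ones into $C_-$. We abbreviate $\rho(\phi(x),\phi(y))$ to $\rho(x,y)$. An *$\eta$-accurate box* is a function $\tilde\rho$ with $|\tilde\rho-\rho|\le\eta$. Algorithms have access to $\phi$ only through the box. The *error* of $g:X\to\mathbb R$ is $\Pr_D[c(x)g(x)\le0]$. All functions are assumed measurable.

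A *split $(k,\eta)$-equilateral set* for $\mathcal C$ is a list $u_1,\dots,u_k\in C_+$, $v_1,\dots,v_k\in C_-$, with $(C_+,C_-)\in\mathcal C$, whose $\binom{2k}2$ pairwise distances are all within $\eta$ of one number. We call $\mathcal C$ *blind* if such lists exist for every $k$ and every $\eta>0$.

For a real normed space $B$ with unit ball $Z$, and for $0<\gamma\le1$, the promise of *margin $\gamma$* is the family $\mathcal C_\gamma(B)$ of pairs

$$\{z\in Z:w(z)\ge b+\gamma\},\qquad\{z\in Z:w(z)\le b-\gamma\},$$

where $w$ is a linear functional of norm at most 1 and $b\in\mathbb R$. Blindness at one margin implies blindness at all smaller ones. The *critical margin* $\gamma^*(B)$ is the supremum of the $\gamma$ for which $\mathcal C_\gamma(B)$ is blind, or 0 if there are none. A bound for an infinite-dimensional space such as $\ell_p$ holds uniformly for its finite-dimensional subspaces.

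Finally, a symmetric function $S$ on $X\times X$ has *alignment* $\sigma$ if

$$\mathbb E_{x,x'\sim Q}\,[c(x)c(x')S(x,x')]\ge\sigma$$

for every finitely supported distribution $Q$ on $X$, where $x,x'$ are independent. This is an unnormalized form of kernel-target alignment [8], required under every reweighting.

## 3 A universal mapping

We first observe that alignment is all that feature generation needs. The proof combines Novikoff's argument [20] with the sampling argument of [4, Lemma 1].

**Lemma 1.** *Suppose $S$ has alignment $\sigma>0$, that $S(x,x)\le R$, and that $|\tilde S-S|\le\sigma/2$. Then the Perceptron run with $\tilde S$ makes at most $M=2R/\sigma$ mistakes on any sequence. Moreover, draw $n\ge\frac8\varepsilon(M+\ln\frac1\delta)$ examples $x_i$ from $D$. With probability at least $1-\delta$, some linear function of $(\tilde S(x,x_1),\dots,\tilde S(x,x_n))$ has error at most $\varepsilon$.*

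*Proof.* After mistakes on $y_1,\dots,y_{j-1}$, the Perceptron's hypothesis is $\sum_{i<j}c(y_i)\tilde S(\cdot,y_i)$. A mistake on $y_j$ therefore implies $\sum_{i<j}c(y_i)c(y_j)S(y_j,y_i)\le(j-1)\sigma/2$. After $T$ mistakes, alignment gives

$$\sigma T^2\le\sum_{i,j\le T}c(y_i)c(y_j)S(y_i,y_j)\le RT+\sigma T^2/2,$$

so $T\le M$.

Now imagine running the Perceptron on $x_1,\dots,x_n$ with their true labels. Each hypothesis is linear in the stated features. While the hypothesis has error above $\varepsilon$, the next example causes a mistake with probability at least $\varepsilon$. The probability that all hypotheses have error above $\varepsilon$ is thus at most $\Pr[\mathrm{Bin}(n,\varepsilon)\le M]\le e^{-\varepsilon n/8}\le\delta$. ∎

If a promise is not blind, the distances within and between the classes cannot all be equal. The key step is that, by convexity, the discrepancy has a definite sign: some distance within a class must be *smaller*.

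**Lemma 2.** *If $\mathcal C$ is not blind, there are $k\ge2$ and $\eta>0$ with the following property. Let $(C_+,C_-)\in\mathcal C$, let $u_1,\dots,u_k\in C_+$ and $v_1,\dots,v_k\in C_-$, and suppose $\rho(u_i,v_j)\le t$ for all $i,j$. Then for some $i\ne j$, either $\rho(u_i,u_j)\le t-\eta$ or $\rho(v_i,v_j)\le t-\eta$.*

*Proof.* Suppose the property fails for all $k$ and $\eta$. Fix $k'\ge2$ and $\eta>0$, and take a counterexample with $k$ very large. We contract each class toward one of its points. Put $u_i(s)=[u_1,u_i]_s$ and $v_j(s')=[v_1,v_j]_{s'}$, which stay in $C_+$ and $C_-$. Define

$$a_{ij}(s)=\rho(u_i(s),u_j(s)),\quad b_{ij}(s')=\rho(v_i(s'),v_j(s')),\quad g_{ij}(s,s')=\rho(u_i(s),v_j(s')).$$

For $i\neq j$ we have $a_{ij}(0)=b_{ij}(0)=0$ and $a_{ij}(1),b_{ij}(1)>t-\eta$. Applying (P2) once in each argument gives $0\le g_{ij}\le t$ everywhere.

By (P1) these bounded functions are equicontinuous. So they can be colored, with a number of colors independent of $k$, so that functions of the same kind and color are uniformly within $\eta$ of each other. Apply Ramsey's theorem to the $a_{ij}$ and to the $b_{ij}$, and then its bipartite version to the $g_{ij}$. If $k$ is large enough, we are left with $k'$ of the $u_i$ and $k'$ of the $v_j$ on which each kind of function has only one color. Choose representatives $a,b,g$ among the remaining functions, and consider the continuous map

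$$(s,s')\longmapsto\big(a(s)+\eta s-g(s,s'),\ \ b(s')+\eta s'-g(s,s')\big).$$

Its first coordinate is nonpositive at $s=0$ and nonnegative at $s=1$. Its second coordinate behaves likewise in $s'$. The Poincaré–Miranda theorem [15] says that such a map on the unit square has a zero. At that zero, all pairwise distances among the remaining points $u_i(s),v_j(s')$ are within $2\eta$ of $g(s,s')$. Since $k'$ and $\eta$ were arbitrary, $\mathcal C$ is blind, a contradiction. ∎

To use this, we weight small distances so heavily that the pairs within a class dominate. Let

$$f_\lambda(t)=\exp\big(e^{\lambda(2-t)}\big).$$

**Lemma 3.** *If $\mathcal C$ is not blind, then for all sufficiently large $\lambda$ the function $f_\lambda(\rho(x,y))$ has alignment $1/2$ on every problem obeying $\mathcal C$.*

*Proof.* Take $k,\eta$ from Lemma 2 and fix $Q$. For independent $x,x'\sim Q$, let $W(t)$ be the probability that their labels agree and $\rho(x,x')\le t$. Let $V(t)$ be the probability that their labels differ and $\rho(x,x')\le t$.

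We begin with the counting argument of Kővári, Sós and Turán [14]. Let $\chi(x,x')$ indicate that $x$ is positive, $x'$ is negative and $\rho(x,x')\le t$. For $2k$ independent draws from $Q$, two applications of Jensen's inequality give

$$\mathbb E\prod_{i,j\le k}\chi(x_i,x'_j)\ge(\mathbb E\chi)^{k^2}=(V(t)/2)^{k^2}.$$

When the product is 1, Lemma 2 supplies a pair $x_i,x_j$ or $x'_i,x'_j$, with $i\ne j$, having equal labels and distance at most $t-\eta$. There are fewer than $k^2$ candidate pairs, so

$$W(t-\eta)\ge k^{-2}(V(t)/2)^{k^2}.\tag{1}$$

Put $h=\eta/2$ and $L=\lceil2/h\rceil$, and let $\lambda$ satisfy

$$e^{\lambda h}\ge k^2+1+\ln\big(2Lk^2(4L)^{k^2}\big).$$

Write $f=f_\lambda$, and write $\mathbb E[c(x)c(x')f(\rho(x,x'))]=A-N$, where $A$ comes from equal labels and $N$ from different ones. Labels agree with probability at least $1/2$, and $f\ge e$ on $[0,2]$. Hence $A\ge1$. Since $f$ is decreasing,

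$$N\le\sum_{j=1}^L F_jV(jh),\qquad\text{where }F_j=f((j-1)h)\ge e.$$

We claim that each term is at most $A/(2L)$. This is clear if the term is at most $1/(2L)$. Otherwise $V(jh)>1/(2LF_j)$. Using (1) and the identity $f(t-h)=f(t)^{e^{\lambda h}}$, we get

$$A\ge f((j-2)h)\,W((j-2)h)\ge F_j^{\,e^{\lambda h}}k^{-2}(4LF_j)^{-k^2}\ge2LF_j,$$

where the last step is the choice of $\lambda$. As $V\le1$, the claim follows. Thus $A-N\ge A/2\ge1/2$. ∎

**Theorem 1.** *Assume (P1) and (P2), and let $\mathcal C$ be a promise.*

*(a) Suppose $\mathcal C$ is not blind. For every sufficiently large $\lambda$ there are $M$ and $\eta>0$ such that the following holds for every problem obeying $\mathcal C$ and every $\eta$-accurate box. The Perceptron run with $f_\lambda(\tilde\rho)$ makes at most $M$ mistakes. Given $n\ge\frac8\varepsilon(M+\ln\frac1\delta)$ unlabeled examples, with probability at least $1-\delta$ the mapping*

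$$F(x)=\big(f_\lambda(\tilde\rho(x,x_1)),\dots,f_\lambda(\tilde\rho(x,x_n))\big)$$

*admits a linear separator of error at most $\varepsilon$.*

*(b) Suppose $\mathcal C$ is blind. For all $\eta,\xi>0$ and all $m,d$ there is a random problem obeying $\mathcal C$, with an $\eta$-accurate box, on which every learner given $m$ labeled examples has expected error at least $1/2-\xi$. Every mapping into $\mathbb R^d$ built without labels has, with probability at least $1-\xi$, no linear separator of error below $1/2-\xi$. Both statements allow unlimited computation, box queries and knowledge of $D$.*

*Proof.* For (a), apply Lemmas 1 and 3 with $M=4f_\lambda(0)$. Choose $\eta$ small enough that an error of $\eta$ in a distance changes $f_\lambda$ by at most $1/4$.

For (b), take a split $(k,\eta)$-equilateral set with distances near $t$. Let $D$ be uniform on $X=\{1,\dots,k\}$, and choose the labels by independent fair coins. Set $\phi(i)=u_i$ if $i$ is positive and $\phi(i)=v_i$ otherwise. The box returns $t$ on distinct examples and 0 on equal ones, so it is independent of the labels.

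A learner must guess on the examples it has not seen, and so has expected error at least $\frac12(1-m/k)$. After any mapping into $\mathbb R^d$, halfspaces produce at most $(k+1)^{d+1}$ labelings of $X$. If the mapping is independent of the target, each of these has error below $1/2-\xi$ with probability at most $e^{-2\xi^2k}$. Taking $k$ large finishes the proof. ∎

**Corollary 1.** *For every normed space $B$, conclusion (a) holds at each margin $\gamma>\gamma^*(B)$, and conclusion (b) holds at each margin $\gamma<\gamma^*(B)$.*

Computing $F(x)$ takes $n$ calls to the box. The mapping depends on the space and the margin only through $\lambda$ and $n$. Expanding the outer exponential shows that $f_\lambda(t)$ is a positive combination of the familiar radial functions $e^{-j\lambda t}$. In a Hilbert space it is therefore a kernel, but in general it is not.

## 4 An improved mapping for $L_p$

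In $L_p$ we can do much better than Theorem 1, by producing a true kernel. We consider both exact distances and a *pair box*, which returns $\|a\phi(x)+b\phi(y)\|$ exactly for any reals $a,b$. In a Hilbert space the pair box carries the same information as the kernel.

As in [4], a target has *margin $\theta$ under the kernel* $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ if some unit vector $v$ satisfies $c(x)\langle v,\Phi(x)\rangle\ge\theta\|\Phi(x)\|$ for all $x$. We will use the following result.

**Theorem 2 ([4, Theorem 3]).** *Suppose the target has margin $\theta$ under $K$. From black-box access to $K$ and $O(\frac1\varepsilon(\theta^{-2}+\ln\frac1\delta))$ unlabeled examples, one can construct in polynomial time a mapping into dimension $O(\theta^{-2}\log\frac1{\varepsilon\delta})$. With probability at least $1-\delta$, all but an $\varepsilon$ fraction of the mapped distribution is separated with margin $\theta/4$.*

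Write $q=p/(p-1)$ and $\bar p=\max(p,q)$.

**Theorem 3.** *Let $1<p<\infty$ with $p\notin\{4,6,8,\dots\}$, and let $\phi$ map $X$ into the unit ball of $L_p(\Omega)$. There is a kernel $K$ under which every target of margin $\gamma$ in $L_p$ has margin at least $c_p\gamma^{\bar p/2}$, where $c_p>0$. Each value of $K$ is computed from three exact distances if $p\le2$, and from $O_p(1)$ calls to the pair box if $p>2$.*

*Proof.* Let $w\in L_q$ and $b$ witness the margin. We may assume $|b|\le1$, since otherwise the target is constant and we can take $w=0$, $|b|=1$. Let $H$ be the $L_2$ space on $\Omega\times(0,\infty)$ with measure $d\omega\,t^{-p-1}dt$.

In each case below, the feature map has a constant coordinate equal to 1 and satisfies $K(x,x)=O_p(1)$. It therefore suffices to approximate $w(\phi(x))-b$ within $\gamma/2$ by a functional of norm $O_p(\gamma^{1-\bar p/2})$ on the feature space. The constant coordinate takes care of bounded offsets. The integral formulas for $|a|^p$ that we use are classical [18, 23].

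*Case $p\le2$.* Fix any $x_0\in X$ and put

$$K(x,y)=1+\tfrac12\big(\rho(x,x_0)^p+\rho(y,x_0)^p-\rho(x,y)^p\big).$$

Let $z=\phi(x)-\phi(x_0)$, so that $\|z\|_p\le2$. For $p=2$ the feature map is $(1,z)$ and we are done. For $p<2$, the number $|a|^p$ is a fixed positive multiple of $\int_0^\infty(1-\cos ta)\,t^{-p-1}dt$. Hence $|a|^p+|a'|^p-|a-a'|^p$ is the same multiple of

$$\int_0^\infty\big[(1-\cos ta)(1-\cos ta')+\sin ta\,\sin ta'\big]\,t^{-p-1}dt.$$

So $K$ is a kernel, and one component of its feature map is a fixed positive multiple of $\sin(tz(\omega))\in H$.

Put $\tau=\gamma/16$ and $T(\omega)=(\tau/|w(\omega)|)^{1/(p-1)}$. Define $v(\omega,t)=w(\omega)t^p/T(\omega)$ when $w(\omega)\ne0$ and $t\le T(\omega)$, and let $v=0$ elsewhere. Then

$$\langle v,\sin(tz)\rangle_H=\int w\,\frac1T\int_0^T\frac{\sin tz}{t}\,dt\,d\omega.$$

Since $|\sin u-u|\le2|u|^p$, this differs from $\int wz$ by at most

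$$2\int|w|\,T^{p-1}|z|^p\le2\tau\|z\|_p^p\le\gamma/2.$$

Using $(p-2)/(p-1)=2-q$, we also have

$$\|v\|_H^2=\frac1p\int w^2T^{p-2}=\frac{\tau^{2-q}}p\int|w|^q=O_p(\gamma^{2-q}).$$

*Case $2r<p<2r+2$, with $r\ge1$ an integer.* Define coefficients $a_j$ by

$$P(u)=\prod_{i=0}^r(u-2^i)=\sum_{j=0}^{r+1}a_ju^j.$$

Then $\sum_ja_j2^{ji}=0$ for $0\le i\le r$. Consequently the bounded function $\psi(u)=\sum_ja_j\exp(\mathrm i\,2^ju)$ is $O(|u|^{r+1})$ near zero.

Let $\Pi$ be the Taylor polynomial of the cosine of degree $2r$. The integral $\kappa=\int_0^\infty(\cos t-\Pi(t))\,t^{-p-1}dt$ converges because $2r<p<2r+2$. By scaling, for real $\alpha,\alpha'$,

$$\kappa\sum_{j,l}a_ja_l|2^j\alpha-2^l\alpha'|^p=\int_0^\infty\mathrm{Re}\big[\psi(t\alpha)\overline{\psi(t\alpha')}\big]\,t^{-p-1}dt.$$

The terms from $\Pi$ cancel in this sum, since each of their monomials has degree at most $r$ in $\alpha$ or in $\alpha'$. It follows that

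$$K(x,y)=1+\kappa\sum_{j,l}a_ja_l\|2^j\phi(x)-2^l\phi(y)\|_p^p$$

is a kernel. With $z=\phi(x)$, one component of its feature map is $s(tz(\omega))\in H$, where $s(u)=\sum_ja_j\sin(2^ju)$.

As $\zeta\downarrow0$, we have $\int_\zeta^\infty\sin(2^ju)\,u^{-2}du=2^j(C-\ln\zeta-j\ln2)+o(1)$ for an absolute constant $C$. Since 2 is a simple root of $P$,

$$I=\int_0^\infty s(u)\,u^{-2}du=-2\ln2\cdot P'(2)\ne0.$$

Thus $\int_0^\infty s(t\alpha)\,t^{-2}dt=I\alpha$ for every real $\alpha$. Stopping this integral at $T$ changes it by at most $A/T$, where $A=\sum_j|a_j|$.

Put $\tau=\gamma|I|/(2A)$ and $T(\omega)=1/(\tau|w(\omega)|^{q-1})$. Define $v(\omega,t)=w(\omega)t^{p-1}/I$ when $w(\omega)\neq0$ and $t\le T(\omega)$, and let $v=0$ elsewhere. Then

$$\Big|\langle v,s(tz)\rangle_H-\int wz\Big|\le\frac A{|I|}\int\frac{|w|}T\le\frac\gamma2,$$

and

$$\|v\|_H^2=\frac{\int w^2T^{p-2}}{(p-2)I^2}=\frac{\tau^{2-p}\int|w|^q}{(p-2)I^2}=O_p(\gamma^{2-p}).\qquad∎$$

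Combining Theorems 2 and 3 gives the mapping.

**Corollary 2.** *In the setting of Theorem 3, $O_p(\frac1\varepsilon(\gamma^{-\bar p}+\ln\frac1\delta))$ unlabeled examples suffice to construct, in polynomial time for fixed $p$, a mapping into dimension $O_p(\gamma^{-\bar p}\log\frac1{\varepsilon\delta})$. With probability at least $1-\delta$, all but an $\varepsilon$ fraction of the mapped distribution is separated with margin $c_p\gamma^{\bar p/2}/4$.*

The margin in Theorem 3 is optimal up to the constant, even for kernels that see all the coordinates. Let $N$ be the largest power of two not exceeding $\gamma^{-\bar p}$. Take as targets on $\{1,\dots,N\}$ the rows of an $N\times N$ Hadamard matrix $G$. For $p\le2$, let $\phi(i)=e_i$ and let $w$ be a row divided by $N^{1/q}$. For $p>2$, let $\phi(i)$ be the $i$th column divided by $N^{1/p}$ and let $w$ be a coordinate functional. Every target has margin at least $\gamma$. If they all have margin $\theta$ on unit vectors $\Phi_i$ in a Hilbert space, then

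$$N\cdot(N\theta)^2\le\sum_j\Big\|\sum_iG_{ji}\Phi_i\Big\|^2=N^2.$$

Hence $\theta\le N^{-1/2}\le\sqrt2\,\gamma^{\bar p/2}$.

For $1<p\le2$, the Perceptron with our kernel makes $O_p(\gamma^{-q})$ mistakes. No learner does better in the worst case, since $\lfloor\gamma^{-q}\rfloor$ basis vectors can be labeled arbitrarily with margin $\gamma$. In this range, seeing only distances costs a constant factor.

## 5 On the necessity of a large margin

We now locate the critical margin in the standard spaces. For finitely supported distributions $\mu,\nu$ on the unit ball, take independent $U,U'\sim\mu$ and $V,V'\sim\nu$, and define

$$\mathcal E(\mu,\nu)=\mathbb E\|U-V\|^p-\tfrac12\mathbb E\|U-U'\|^p-\tfrac12\mathbb E\|V-V'\|^p,\qquad g(\mu,\nu)=\tfrac12\|\mathbb EU-\mathbb EV\|.$$

We call these the *energy* and the *gap* of the pair. The first is the quantity behind energy statistics [24] and generalized roundness [16]. A pair is *$\gamma$-separated* if $\mu$ and $\nu$ are supported on the two sides of a member of $\mathcal C_\gamma(B)$. Its gap is then at least $\gamma$.

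**Lemma 4.** *Suppose every $\gamma$-separated pair has energy at least $\sigma$, where $0<\sigma\le2^p$. Then $\mathcal C_\gamma(B)$ is not blind. Moreover, for a suitable constant $A$, Lemma 1 applies to $S=A-\rho^p$ with $M=O_p(\sigma^{-2})$.*

*Proof.* The uniform distributions on the two halves of a split $(k,\eta)$-equilateral set have energy of absolute value $O_p(\eta+1/k)$ as $\eta\to0$. This proves the first claim.

Put $R=2^p$ and $A=R+R^2/(4\sigma)$. Suppose $Q$ gives the two classes probabilities $(1\pm\zeta)/2$, with $|\zeta|<1$. Let $W_+,W_-,C\in[0,R]$ be the mean values of $\rho^p$ within the two classes and between them. Then

$$\begin{aligned}4\,\mathbb E[c(x)c(x')S(x,x')]&=4A\zeta^2+2(1-\zeta^2)C-(1+\zeta)^2W_+-(1-\zeta)^2W_-\\&\ge2\sigma+R^2\zeta^2/\sigma-2R|\zeta|\ \ge\ \sigma.\end{aligned}$$

If $|\zeta|=1$, we use $S\ge A-R\ge\sigma/4$. So $S$ has alignment $\sigma/4$, and $M=8A/\sigma$. ∎

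For a nonzero Banach space $E$, let $\ell_p(E)$ be the space of sequences in $E$ with norm $(\sum_i\|z_i\|^p)^{1/p}$. In such a space, energy zero can be turned into exact equidistance.

**Lemma 5.** *Let $B=\ell_p(E)$ with $1<p<\infty$. Suppose two pairs have energies $\mathcal E_1,\mathcal E_2$ and gaps $g_1,g_2$. Suppose also that $\theta_1\mathcal E_1+\theta_2\mathcal E_2=0$, where $\theta_1,\theta_2\ge0$ and $\theta_1+\theta_2=1$. Put $g=(\theta_1g_1^p+\theta_2g_2^p)^{1/p}$. If $g>0$, then $\mathcal C_g(B)$ has split $(k,0)$-equilateral sets for every $k$.*

*Proof.* Finite $\ell_p$-sums of copies of $B$ are isometric to $B$. Place the two pairs in separate summands, scaled by $\theta_1^{1/p}$ and $\theta_2^{1/p}$. This gives one pair $(\mu,\nu)$ on the unit ball with energy 0 and gap $g$.

On a finite probability space take independent $U_i,U_i'\sim\mu$ and $V_i,V_i'\sim\nu$, for $i\le k$. Regard

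$$u_i=2^{-1/p}(U_i,V_i),\qquad v_i=2^{-1/p}(V_i',U_i')$$

as points in the unit ball of $L_p(B\oplus_pB)$, which is again isometric to $B$. Within either class, the $p$th power of each distance is $\frac12\mathbb E\|U-U'\|^p+\frac12\mathbb E\|V-V'\|^p$. Between the classes it is $\mathbb E\|U-V\|^p$. These are equal because the energy is zero.

Choose $w$ of norm 1 with $w(\mathbb EU-\mathbb EV)=2g$. The functional $(Y,Y')\mapsto2^{-1/q}\,\mathbb E[w(Y)-w(Y')]$ has norm at most 1. It equals $g$ on every $u_i$ and $-g$ on every $v_i$. ∎

We will use the theorem of Bretagnolle, Dacunha-Castelle and Krivine [7]: for $1\le p\le2$, a normed space is isometric to a subspace of an $L_p$ space if and only if every pair has nonnegative energy.

**Theorem 4.** *Let $B=\ell_p(E)$ with $1<p<\infty$, and write $\gamma^*=\gamma^*(B)$. Then $\gamma^*=0$ if and only if $p\le2$ and $E$ is isometric to a subspace of an $L_p$ space. In that case Theorem 3 applies. Otherwise:*

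*(i) For $\gamma<\gamma^*$, Theorem 1(b) holds even with exact distances.*

*(ii) For $\gamma>\gamma^*$, Lemma 1 applies to $A-\rho^p$, for a suitable $A$, with $M=O_B((\gamma-\gamma^*)^{-2})$.*

*Proof.* Suppose $p\le2$ and $E$ embeds in an $L_p$ space. Then so does $B$, and margins are preserved by the Hahn–Banach theorem. Under the kernel of Theorem 3, the squared distance between the feature means of $\mu$ and $\nu$ is exactly $\mathcal E(\mu,\nu)$. Since $K(x,x)\ge1$, every $\gamma$-separated pair has energy at least $4c_p^2\gamma^q$. By Lemma 4, $\gamma^*=0$.

In all other cases some pair has energy $-\beta<0$. For $p\le2$ this is [7]. For $p>2$, take a unit vector $z$, let $\mu$ be uniform on $\pm z$, and let $\nu$ be the point mass at 0. The energy is then $1-2^{p-2}$. Call the pair of energy $-\beta$ the *negative pair*. The point masses at $z$ and $-z$ form the *positive pair*, which has energy $2^p$ and gap 1. Applying Lemma 5 to these two pairs shows $\gamma^*>0$.

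For (i), choose $\gamma<\gamma'<\gamma^*$. Blindness gives pairs with gap at least $\gamma'$ and energy arbitrarily close to zero. Apply Lemma 5 to such a pair together with the positive or the negative pair, according to the sign of its energy. The weight on the latter tends to zero, so the resulting margin eventually exceeds $\gamma$.

For (ii), let a $\gamma$-separated pair have energy $\mathcal E$. If $\mathcal E<0$, combining it with the positive pair gives $\gamma^*\ge\gamma$, a contradiction. So $\mathcal E\ge0$, and combining it with the negative pair gives $(\gamma^*)^p\ge\gamma^p\beta/(\beta+\mathcal E)$. Hence

$$\mathcal E\ge\beta\big((\gamma/\gamma^*)^p-1\big)\ge\beta(\gamma-\gamma^*),$$

and Lemma 4 applies. ∎

For example, when $1<p\le2$ the space $\ell_s$ embeds isometrically in $L_p$ exactly for $p\le s\le2$. So for $1<p<\infty$, the mixed norm $\ell_p(\ell_s)$ has critical margin zero exactly when $p\le s\le2$.

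At the endpoints, $\gamma^*(\ell_1)=\gamma^*(\ell_\infty)=1$. To see this, split the basis vectors of $\ell_1$, or the vertices of a cube in $\ell_\infty$.

Next let $S_p$ be the Schatten class, in which the norm of a matrix is the $\ell_p$ norm of its singular values.

**Theorem 5.** *Up to absolute constant factors, $\gamma^*(\ell_p)$ equals $\min(1,\sqrt{p-2})$ for $2\le p<\infty$, and $\gamma^*(S_p)$ equals $\min(1,\sqrt{|p-2|})$ for $1\le p<\infty$. The lower bounds come from exactly equilateral sets.*

*Proof.* Diagonal matrices embed $\ell_p$ in $S_p$. So we need lower bounds for $\ell_p$ with $p>2$ and for $S_p$ with $p<2$, and an upper bound for $S_p$.

*Lower bounds.* Suppose that for every $k$ there are unit vectors $u_i,v_j$, $i,j\le k$, whose distances have $p$th power $W$ within each class and $W-2^p\beta$ between the classes, where $\beta>0$. Put $\gamma^p=\beta/(1+\beta)$ and $a^p=1-\gamma^p$. Append one coordinate, or one diagonal block, to form $(\gamma,au_i)$ and $(-\gamma,av_j)$. These unit vectors are separated with margin $\gamma$. They are equidistant because $\gamma^p=\beta a^p$. Hence $(\gamma^*)^p\ge\beta/(1+\beta)$.

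For $p>2$, take $u_i=(h_i,0)$ and $v_j=(0,h_j)$, where the $h_i$ are normalized Hadamard rows. Configurations of this type appear in Baxter's study of singular distance matrices [5]. The two values of the $p$th power of the distance are $2^{p-1}$ and 2, so $\beta=\frac12-2^{1-p}$.

For $p<2$, take real symmetric anticommuting matrices $\Gamma_i$ with $\Gamma_i^2=I$. Let $u_i=\Gamma_i\otimes I$ and $v_j=I\otimes\Gamma_j$, scaled to unit norm. Since $(\Gamma_i-\Gamma_j)^2=2I$ for $i\neq j$, we have $W=2^{p/2}$. Half of the eigenvalues of $\Gamma_i\otimes I-I\otimes\Gamma_j$ are zero and the rest are $\pm2$, so the value between the classes is $2^{p-1}$. Thus $\beta=2^{-p/2}-\frac12$.

*Upper bound.* We use interpolation, as Naor and Oleszkiewicz do for related inequalities [19]. Fix a $\gamma$-separated pair. For a function $G(u,v)$, write $G_1(u)=\mathbb EG(u,V)$ and $G_2(v)=\mathbb EG(U,v)$. Consider the linear operator

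$$TG=\big(G_1(u)-G_1(u'),\ \ G_2(v)-G_2(v'),\ \ \mathbb EG\big).$$

Its domain carries the measure $\mu\times\nu$. The three components of its range carry $\frac12\mu\times\mu$, $\frac12\nu\times\nu$ and a unit point mass.

For Hilbert-valued $G$, the functions $\mathbb EG$, $G_1-\mathbb EG$ and $G_2-\mathbb EG$ are mutually orthogonal projections of $G$. So $T$ has norm at most 1 on $L_2(S_2)$. By the triangle inequality it has norm at most 3 on $L_1(S_1)$ and on $L_\infty(S_\infty)$. The complex spaces $L_p(S_p)$ form an isometric complex interpolation scale [6, 21]. Hence $T$ has norm at most $3^{|1-2/p|}$ on $L_p(S_p)$. Taking $G(u,v)=u-v$ gives

$$\tfrac12\mathbb E\|U-U'\|^p+\tfrac12\mathbb E\|V-V'\|^p+(2\gamma)^p\le3^{|p-2|}\,\mathbb E\|U-V\|^p.$$

Since $\|U-V\|\le2$, the energy is at least $2^p(\gamma^p-3^{|p-2|}+1)$. By Lemma 4, $(\gamma^*)^p\le3^{|p-2|}-1$.

For $0<|p-2|\le1$, both bounds on $(\gamma^*)^p$ have order $|p-2|$, and $|p-2|^{1/p}$ is within a constant factor of $|p-2|^{1/2}$. For $p\ge3$ we have $\beta\ge1/4$, so $5^{-1/3}\le\gamma^*\le1$. ∎

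For $p>2$, then, Theorem 3 cannot be proved from distances alone. Our last result shows that at even exponents the pair box does not suffice either. The same exponents are exceptional in the equimeasurability theorem of Plotkin and Rudin (see [22]), for the same reason: the norm sees only finitely many moments.

**Theorem 6.** *For every $p\in\{4,6,8,\dots\}$ there is $\gamma_p>0$ such that the conclusion of Theorem 1(b) holds for margin $\gamma_p$ in $\ell_p$, even with an exact pair box.*

*Proof.* Write $p=2r$. By invertibility of a Vandermonde matrix, there are reals $a_1,\dots,a_r$ with $\sum_ia_i\,i=1$ and $\sum_ia_i\,i^j=0$ for $j=3,5,\dots,p-1$. Let $Y$ equal $\mathrm{sign}(a_i)\,i$ with probability proportional to $|a_i|$, and rescale it so that $\mathbb EY^p=1$. Then $\gamma_p=\mathbb EY$ is positive, while the moments of orders $3,5,\dots,p-1$ vanish.

Label $\{1,\dots,k\}$ at random and put $\phi(i)=c(i)Y_i$, with independent copies $Y_i$ of $Y$. These are unit vectors in the $L_p$ space of a finite probability space, which embeds isometrically in $\ell_p$. The expectation functional separates them with margin $\gamma_p$.

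For $i\ne l$, expand $\mathbb E(a\phi(i)+b\phi(l))^p$ by the binomial theorem. The labels enter only through terms containing $\mathbb EY^j\,\mathbb EY^{p-j}$ with $j$ odd. One of $j$ and $p-j$ is at least 3, so these terms vanish. The box is therefore independent of the labels, and the proof of Theorem 1(b) applies. ∎

The same construction applies to the semi-inner product, which plays the role of the kernel in [9, 25]. On unit vectors of $L_p$ it is $\int u\,\mathrm{sign}(v)|v|^{p-1}$. For $1<p<\infty$ with $p\ne2$, let $Y$ take the values $2$ and $-1$, with probabilities chosen so that $\mathbb E[\mathrm{sign}(Y)|Y|^{p-1}]=0$, and then normalize it. We have $\mathbb EY\ne0$, yet the matrix of semi-inner products of the points $c(i)Y_i$ is the identity. Used alone as a black box, this kernel does not permit dimension-free learning at margin $|\mathbb EY|$.

## 6 Discussion and Open Problems

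For convex classes and distances of finite precision, three things coincide: learning by some algorithm from a bounded sample, learning by the Perceptron with a bounded number of mistakes, and linear separability from a bounded number of features built on random examples. Positive semidefiniteness plays no part in this equivalence. Its role here is in the further step to a dimension logarithmic in $1/\varepsilon$.

The convexity assumptions cannot simply be dropped. Take four infinite groups of points, indexed by two bits in the order $00,01,10,11$, and label each group by the parity of its index. Let the distance between distinct points be 1 plus the corresponding entry of

$$\begin{pmatrix}0&0&1&1\\0&1&0&1\\1&0&1&0\\1&1&0&0\end{pmatrix}.$$

Distances inside a group are 1 for one label and 2 for the other, so there are no large split equilateral sets. But each row depends on only one of the two bits. Under a nonatomic distribution giving the groups equal weight, any sum of functions of single distances to finitely many fixed points is almost surely affine in the bits. It therefore has error at least $1/4$.

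Several questions remain. We do not know the exact value of $\gamma^*(\ell_p)$ for $p>2$. Our general bound on $M$ is enormous, and we do not know whether, in every normed space, the number of features can be made polynomial in the sample size and inverse precision of the best learner. The question we find most interesting is whether Section 4 has a general counterpart. If $\gamma>\gamma^*(B)$, can distances and unlabeled examples always produce a Hilbert space representation with error $\varepsilon$ and a margin independent of $\varepsilon$?
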